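# Majorized Primal-Dual Gradient Methods for Separable Nonconvex Regularizers, with Optimal Complexity for Surjective Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many products with $A$ and $A^T$ are needed to find approximate critical points of $f(x)+h(Ax)$. Here $f$ is $L$-smooth, $\|A\|\le 1$, and $h$ is separable and lower semicontinuous, with no weak convexity assumed. Scalar operations on $h$ are not counted. We introduce a primal-dual gradient method built on a convex majorant whose gradients are all true subgradients of $h$.

Suppose that $A$ is surjective with singular values at least $1/\kappa$, and that $\Delta$ bounds both the initial gap and $\|\nabla f(x^0)\|^2/(2L)$. The method reaches KKT residuals $(\epsilon,\epsilon/L)$ with $O(\kappa L\Delta/\epsilon^2)$ products. It comes within $\epsilon/L$ of an $\epsilon$-stationary point with $O(\kappa^{3/2}L\Delta/\epsilon^2)$ products. For $\kappa\ge2$, small $\epsilon$ and unrestricted dimension, both bounds are optimal among all randomized algorithms, even those that know $f$ and $h$ completely. If $h$ may couple pairs of variables, the lower bound rises to $\Omega(\kappa^2L\Delta/\epsilon^2)$.

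For arbitrary $A$, residuals $(\epsilon,\epsilon)$ cost $O(\epsilon^{-5/2})$ products if $h$ is Lipschitz and the objective is bounded below, and $O(\epsilon^{-3})$ if $f$ and $h$ are bounded below. For mean-square smooth sums of $N$ terms, a variance reduced variant keeps these bounds and uses $O(N+\sqrt N L\Delta/\epsilon^2)$ component gradients.

## 1 Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb X}\ F(x):=f(x)+h(Ax).\tag{1.1}$$
The function $f$ has an $L$-Lipschitz gradient, $A:\mathbb X\to\mathbb Y$ is linear and scaled so that $\|A\|\le1$, and $h$ is proper and lower semicontinuous (lsc). Neither function need be convex. The usual nonconvex regularizers, such as $\ell_0$, $\ell_p$, SCAD and the minimax concave penalty (MCP), act separately on coordinates or on norms of groups. Operations on $h$ are then cheap, and the work consists of gradients of $f$ and products with $A$ and $A^T$.

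We call $x$ an *$(\epsilon,\delta)$-critical point* if there are $u,z$ with
$$z\in\partial h(u),\qquad \|\nabla f(x)+A^Tz\|\le\epsilon,\qquad\|Ax-u\|\le\delta.\tag{1.2}$$
We call $x$ *nearly $\epsilon$-stationary* if it lies within $\epsilon/L$ of a point $\hat x$ with $\operatorname{dist}(0,\partial F(\hat x))\le\epsilon$.

For surjective $A$, Li and Pong [2] and Boţ et al. [3] proved convergence of splitting methods that use the proximal mapping of $h$. Guo, Wang and Xiao [1] proposed to use the convex conjugate $h^*$ instead, so that the fully nonconvex problem could be treated with convex tools. However, $h^*$ determines only the convex envelope $h^{**}$. Their limit points are critical for $f+h^{**}\circ A$ and need not be critical for (1.1). For example, take $A=1$, $f(x)=\frac12(x-\frac32)^2$, and let $h$ be the $\ell_0$ penalty restricted to $[-1,1]$. The only such point is $\frac12$, and $F'(\frac12)=-1$. Their work thus leaves a natural question: *can the original problem be solved with convex tools, at the cost of a convex regularizer?*

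For convex $h$ and surjective $A$ with condition number $\kappa$, Liu, Lin and Xu [4] proved an $\Omega(\kappa L\Delta/\epsilon^2)$ lower bound for linear-span algorithms, building on Sun and Hong [6]. They attained it up to a logarithm in [5]. The ADMM bounds reviewed in [4, Section 1.4] are quadratic in $\kappa$. Without surjectivity, Kong et al. [7] obtained $O(\epsilon^{-3})$ for convex nonsmooth terms, and Kong and Monteiro [8] obtained $O(\epsilon^{-5/2})$ when the dual domain is bounded.

For nonconvex $h$, Liu et al. [9] used Moreau envelopes, and Böhm and Wright [10] proved an $O(\epsilon^{-3})$ bound in the Lipschitz weakly convex case. Atenas and Solodov [11] recently gave an asymptotic analysis for locally Lipschitz, Clarke regular terms. The acceleration in [7, 8] requires a lower bound on curvature, which $\ell_0$ and $\ell_p$ do not have.

We also treat the finite-sum problem
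$$\min_{x\in\mathbb X}\ \frac1N\sum_{i=1}^Nf_i(x)+h(Ax).\tag{1.3}$$
For $A=I$, Xu et al. [12] showed that a nonconvex $h$ does not worsen the complexity of stochastic proximal gradient methods. The stochastic results of [1] allow surjective $A$, but they are asymptotic and again concern $h^{**}$.

**Contributions.**

- We construct a convex majorant of the Moreau envelope of a separable lsc function. Each gradient of the majorant is a subgradient of $h$ at a nearby point. This allows acceleration as if $h$ were weakly convex with modulus $\epsilon/\delta$. The resulting majorized primal-dual gradient (MPDG) method has the product counts below and uses $O(L\Delta/\epsilon^2)$ gradients.
- A stochastic variant, SMPDG, solves (1.3) in mean square with the same product counts and $O(N+\sqrt NL\Delta/\epsilon^2)$ component gradients.
- For surjective $A$, $\kappa\ge2$, small $\epsilon$ and large dimension, we prove matching lower bounds for all randomized algorithms. The hard instances use a known convex quadratic $f$, interval constraints and translated MCP terms. We also show that the upper bounds fail for general blocks of two variables.

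| Setting (Assumption 1) | Target | Products for MPDG | Lower bound proved here |
|---|---|---|---|
| $A$ surjective | $(\epsilon,\epsilon/L)$-critical | $\kappa L\Delta/\epsilon^2$ | matching |
| $A$ surjective | nearly $\epsilon$-stationary | $\kappa^{3/2}L\Delta/\epsilon^2$ | matching |
| any $A$; $h$ Lipschitz | $(\epsilon,\epsilon)$-critical | $\epsilon^{-5/2}$ | none |
| any $A$; $f,h$ bounded below | $(\epsilon,\epsilon)$-critical | $\epsilon^{-3}$ | none |

Convex majorization itself is classical. Our majorant is related to the local linear approximation of Zou and Li [13] and, more closely, to the tight convex majorants of Ochs et al. [14]. What is new here is its construction for arbitrary lsc components, the subgradient property, and the use of that property for complexity.

**Organization.** Section 2 presents MPDG and Section 3 its stochastic variant. Section 4 proves the lower bounds. The appendix gives closed forms for common penalties.

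**Notation.** All spaces are Euclidean. We write $\partial$ for the limiting subdifferential, $A^+$ for the pseudoinverse, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We call $h$ *separable* if $h(u)=\sum_ih_i(u_i)$ over disjoint blocks, where each $h_i$ is proper and lsc, and is either a function of one real variable or a nondecreasing function of $\|u_i\|$.

## 2 MPDG for nonconvex composite optimization

We construct the majorant in Subsection 2.1 and state the algorithm in Subsection 2.2. Subsection 2.3 establishes descent, Subsection 2.4 complexity, and Subsection 2.5 convergence of the whole sequence.

### 2.1 A convex majorant with true subgradients

For $\rho>0$, define the Moreau envelope and proximal mapping
$$H(v):=\min_u\Big\{h(u)+\frac\rho2\|v-u\|^2\Big\},\qquad P(v):=\operatorname*{argmin}_u\Big\{h(u)+\frac\rho2\|v-u\|^2\Big\}.$$
Suppose that
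$$h+\tfrac{\rho'}2\|\cdot\|^2\ \text{ is bounded below for some }\rho'<\rho.\tag{2.1}$$
Then $H$ is finite and continuous, and $P$ is nonempty-valued and locally bounded, with closed graph [15, Theorem 1.25]. The relation $u\in P(u+z/\rho)$ says that
$$h(u')\ge h(u)+\langle z,u'-u\rangle-\tfrac\rho2\|u'-u\|^2\quad\text{for all }u'.$$
In particular, it implies $z\in\partial h(u)$.

**Lemma 2.1.** *Let $h$ be separable and satisfy (2.1). For every anchor $\bar v$ there is a convex $\rho$-smooth function $\Psi$ such that:*

1. *$\Psi\ge H$ and $\Psi(\bar v)=H(\bar v)$;*
2. *for every $v$, with $z=\nabla\Psi(v)$, there is $u$ with*
$$u\in P(u+z/\rho),\qquad\|u+z/\rho-v\|\le\|v-\bar v\|.$$

*Proof.* It suffices to treat one block. First let $h$ be scalar, and put $S(t):=\rho(t-P(t))$. Adding the inequalities that define two proximal points shows that $P$ is monotone. Hence
$$s'-s\le\rho(t'-t)\qquad\text{for }t<t',\ s\in S(t),\ s'\in S(t').\tag{2.2}$$
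The function $H-\frac\rho2(\cdot)^2$ is finite and concave, so $H$ is locally Lipschitz. For $u\in P(t)$, the parabola $h(u)+\frac\rho2(\cdot-u)^2$ touches $H$ from above at $t$. Thus $S(t)=\{H'(t)\}$ wherever $H$ is differentiable.

Write $\bar t$ for the anchor and fix $\bar s\in S(\bar t)$. Define the running extremum
$$\beta(t):=\begin{cases}\max\big(\{\bar s\}\cup\bigcup_{\bar t<r\le t}S(r)\big),&t\ge\bar t,\\[2pt] \min\big(\{\bar s\}\cup\bigcup_{t\le r<\bar t}S(r)\big),&t\le\bar t,\end{cases}\qquad\Psi(t):=H(\bar t)+\int_{\bar t}^t\beta.\tag{2.3}$$
The maximum is attained. Indeed, $S$ is locally bounded with closed graph, and by (2.2) its limit values as $r\downarrow\bar t$ are at most $\bar s$. The minimum is attained for the symmetric reason.

Clearly $\beta$ is nondecreasing. If $\bar t\le t<t'$, some $s\in S(t)$ satisfies $s\le\beta(t)$, so (2.2) gives $\beta(t')\le\beta(t)+\rho(t'-t)$. The left side of $\bar t$ is symmetric. Hence $\Psi$ is convex and $\rho$-smooth.

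Almost everywhere, $\beta\ge H'$ to the right of $\bar t$ and $\beta\le H'$ to its left. This gives item 1. By attainment, $\beta(t)\in S(\hat t)$ for some $\hat t$ between $\bar t$ and $t$. Then $u=\hat t-\beta(t)/\rho$ satisfies item 2.

Now let $h=\phi(\|\cdot\|)$ with $\phi$ nondecreasing. Apply the scalar construction to $\phi(|\cdot|)$ at $\bar t=\|\bar v\|$, and call the result $\Psi_0$. For $t\ge0$ the scalar proximal points lie in $[0,t]$, so $\beta\ge0$ on $[0,\infty)$ and $\beta(0)=0$.

Put $\Psi(v):=\Psi_0(\|v\|)$. Both $\Psi$ and $\frac\rho2\|\cdot\|^2-\Psi$ are nondecreasing convex functions of the norm, so $\Psi$ is convex and $\rho$-smooth. On each ray from the origin, $H$ is the scalar envelope and the scalar proximal points are proximal points of $h$. Both items follow by working on a ray through $v$, because $|\hat t-\|v\||\le|\|\bar v\|-\|v\||\le\|v-\bar v\|$. ∎

### 2.2 The MPDG algorithm

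**Assumption 1.** The function $f$ is $L$-smooth, $\|A\|\le1$, and $h$ is separable. The tolerances $\epsilon,\delta>0$ satisfy $\epsilon^2\le L\Delta$, and one of the following holds:

- **(a)** $\|A^Ty\|\ge\|y\|/\kappa$ for all $y$, $F(x^0)-\inf F\le\Delta$, $\|\nabla f(x^0)\|^2\le2L\Delta$, and $\delta\ge\epsilon/(\kappa L)$;
- **(b)** $h$ is $G$-Lipschitz with $G>0$, $F(x^0)-\inf F\le\Delta$, and $G\delta\le\Delta$;
- **(c)** $F(x^0)-\inf f-\inf h\le\Delta$.

We use the parameters
$$J=\Big\lceil\frac{\epsilon}{L\delta}\Big\rceil,\quad\ell=16LJ,\quad(\rho,\theta)=\begin{cases}(200\kappa^2L,\ L/\ell)&\text{in case (a)},\\(2G/\delta,\ 0)&\text{in case (b)},\\(8\Delta/\delta^2,\ 0)&\text{in case (c)},\end{cases}\quad T=\Big\lceil2\sqrt{1+\rho/\ell}\,\Big\rceil.$$

The inner solver is the OGM-G method of Kim and Fessler [16]. We need only the following guarantee from that paper. If $q$ is convex and $\Lambda$-smooth and has a minimizer, then $T$ steps from $x$, each using one gradient, return a point $x^+$ with
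$$\|\nabla q(x^+)\|^2\le\frac{4\Lambda}{(T+1)^2}\big(q(x)-\min q\big).\tag{2.4}$$

> **Algorithm 1: MPDG.** Start from $x^0$ and $y^0=0$. For $k=0,1,2,\dots$:
>
> 1. Set $g^k=\nabla f(x^{J\lfloor k/J\rfloor})$. Let $\Psi_k$ be the majorant anchored at $Ax^k+y^k/\rho$.
> 2. Obtain $x^{k+1}$ by $T$ steps of OGM-G, started at $x^k$, on
> $$q_k(x):=\langle g^k,x-x^k\rangle+\tfrac\ell2\|x-x^k\|^2+\Psi_k(Ax+y^k/\rho).$$
> 3. Set $v^k=Ax^{k+1}+y^k/\rho$ and $z^k=\nabla\Psi_k(v^k)$. Let $u^k$ be the point given by Lemma 2.1(2).
> 4. Set $y^{k+1}=y^k+\theta(z^k-y^k)$.

**Remark 2.2.**

(i) Condition (2.1) is clear in cases (b) and (c). In case (a) it follows from $h(u)\ge\inf F-f(A^+u)$, since $f\circ A^+$ is $\kappa^2L$-smooth.

(ii) The bound on $\nabla f(x^0)$ in (a) is automatic if $f(x^0)-\inf f\le\Delta$.

(iii) Case (c) covers the $\ell_0$ gradient and graph-guided $\ell_p$ models of [1], whose operators are not surjective.

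(iv) Being convex and $\rho$-smooth, $\Psi_k$ is the Moreau envelope of a convex function $\psi_k$. Hence $z^k=\operatorname{prox}_{\rho\psi_k^*}(y^k+\rho Ax^{k+1})$. The dual step is therefore a conjugate proximal step as in [1], with $\psi_k^*$ in place of $h^*$.

### 2.3 A Lyapunov function

The lemmas of this subsection hold for arbitrary vectors $g^k$ and any numbers $\xi_k\ge\|g^k-\nabla f(x^k)\|$. Define
$$\begin{aligned}\mathcal L(x,y)&:=f(x)+H(Ax+y/\rho)-\frac{\|y\|^2}{2\rho}\\&=\min_u\Big\{f(x)+h(u)+\langle y,Ax-u\rangle+\frac\rho2\|Ax-u\|^2\Big\}.\end{aligned}\tag{2.5}$$
Taking $u=Ax$ gives $\mathcal L(x,y)\le F(x)$. Write $\mathcal L_k=\mathcal L(x^k,y^k)$ and
$$d^k=x^{k+1}-x^k,\qquad w^k=\nabla q_k(x^{k+1})=g^k+\ell d^k+A^Tz^k,$$
$$D_k=\ell^2\|d^k\|^2+\|w^k\|^2,\qquad\mathcal M_k=f(x^{k+1})+\Psi_k(v^k)-\frac{\|y^k\|^2}{2\rho}.$$

**Lemma 2.3.** *Under Assumption 1,*
$$\mathcal M_k\le\mathcal L_k-\frac{D_k}{4\ell}+\frac{2\xi_k^2}\ell,\qquad\mathcal L_{k+1}\le\mathcal M_k+\frac\theta\rho\|z^k-y^k\|^2.$$

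*Proof.* The function $q_k$ is $\ell$-strongly convex and $(\ell+\rho)$-smooth. By (2.4), $q_k(x^k)-\min q_k\ge\|w^k\|^2/\ell$. By strong convexity, $q_k(x^{k+1})-\min q_k\le\|w^k\|^2/(2\ell)$. Together with Lemma 2.1(1), these give
$$q_k(x^{k+1})\le H(Ax^k+y^k/\rho)-\frac{\|w^k\|^2}{2\ell}.$$
Smoothness and Young's inequality give
$$f(x^{k+1})\le f(x^k)+\langle g^k,d^k\rangle+\Big(\frac L2+\frac\ell8\Big)\|d^k\|^2+\frac{2\xi_k^2}{\ell}.$$
Adding the two displays and using $L\le\ell/4$ proves the first claim.

Since $H\le\Psi_k$ and $\Psi_k$ is $\rho$-smooth,
$$H(Ax^{k+1}+y^{k+1}/\rho)\le\Psi_k(v^k)+\frac1\rho\langle z^k,y^{k+1}-y^k\rangle+\frac1{2\rho}\|y^{k+1}-y^k\|^2.$$
Expanding $\|y^{k+1}\|^2$ yields $\mathcal L_{k+1}\le\mathcal M_k+\frac1\rho\langle z^k-y^k,y^{k+1}-y^k\rangle$, which is the second claim. ∎

In case (a) we control the dual ascent by surjectivity and a damped step, as in [2, 3]. The choice $\theta=L/\ell$ keeps $\rho$ independent of $\ell$. Define
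$$e^k:=\nabla f(x^k)+A^Ty^k,\qquad\mathscr L_k:=\mathcal L_k+\frac3{200L}\|e^k\|^2.$$

**Lemma 2.4.** *In case (a), $\mathscr L_k\ge\inf F$, $\mathscr L_0\le\inf F+2\Delta$, and*
$$\mathscr L_{k+1}\le\mathscr L_k-\frac1\ell\Big(\frac{D_k}8+\frac{\|e^k\|^2}{200}-3\xi_k^2\Big).$$

*Proof.* Let $r^k=\nabla f(x^k)+A^Tz^k$. Then
$$\|r^k\|\le\|w^k\|+\ell\|d^k\|+\xi_k,\qquad\|z^k-y^k\|\le\kappa\|r^k-e^k\|.\tag{2.6}$$
It follows that
$$\frac\theta\rho\|z^k-y^k\|^2\le\frac{3(D_k+\xi_k^2)+\|e^k\|^2}{100\ell}.$$
Moreover,
$$e^{k+1}=(1-\theta)e^k+\theta\big[r^k+\theta^{-1}(\nabla f(x^{k+1})-\nabla f(x^k))\big].$$
The bracket has norm at most $\|w^k\|+2\ell\|d^k\|+\xi_k$. By convexity,
$$\|e^{k+1}\|^2\le(1-\theta)\|e^k\|^2+6\theta(D_k+\xi_k^2).$$
Combining these bounds with Lemma 2.3 gives
$$\ell(\mathscr L_{k+1}-\mathscr L_k)\le-0.13D_k-0.005\|e^k\|^2+2.12\,\xi_k^2,$$
which implies the descent inequality.

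Let $u$ attain (2.5) at $(x^k,y^k)$, and put $\hat x=x^k+A^+(u-Ax^k)$. Then $A\hat x=u$ and $\frac\rho2\|Ax^k-u\|^2\ge100L\|\hat x-x^k\|^2$. Smoothness gives
$$F(\hat x)\le\mathcal L_k+\langle e^k,\hat x-x^k\rangle-99L\|\hat x-x^k\|^2\le\mathscr L_k.$$
Finally, $\mathscr L_0\le F(x^0)+0.03\Delta$. ∎

Put $R_k^2:=D_k+\xi_k^2+\|e^k\|^2$ in case (a), and $R_k^2:=D_k+\xi_k^2$ otherwise.

**Lemma 2.5.** *Under Assumption 1, $z^k\in\partial h(u^k)$ and*
$$\|\nabla f(x^{k+1})+A^Tz^k\|\le\|g^k+A^Tz^k\|+L\|d^k\|+\xi_k\le2R_k,\tag{2.7}$$
$$\|Ax^{k+1}-u^k\|\le\frac{R_k}\ell+\begin{cases}R_k/(100\kappa L)&\text{in case (a)},\\ \delta/2&\text{in case (b)},\\ \frac\delta2\sqrt{(\mathcal M_k-\inf f-\inf h)/\Delta}&\text{in case (c)}.\end{cases}\tag{2.8}$$

*Proof.* The inclusion comes from Lemma 2.1(2). Inequality (2.7) follows from $g^k+A^Tz^k=w^k-\ell d^k$ and Cauchy–Schwarz. Lemma 2.1(2) also gives
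$$\|Ax^{k+1}-u^k\|\le\|d^k\|+\|z^k-y^k\|/\rho.$$
In case (a), (2.6) gives $\|z^k-y^k\|\le2\kappa R_k$. In the other cases $y^k=0$. In case (b), $\|z^k\|\le G$. In case (c), $\Psi_k$ is $\rho$-smooth and bounded below by $\inf h$, so
$$\frac{\|z^k\|^2}{2\rho}\le\Psi_k(v^k)-\inf h\le\mathcal M_k-\inf f-\inf h.\qquad∎$$

### 2.4 Complexity

**Theorem 2.6.** *Under Assumption 1, MPDG produces and certifies a triple satisfying (1.2), with $u\in P(u+z/\rho)$, within $K=\lceil1600\,\ell\Delta/\epsilon^2\rceil$ iterations. It uses*
$$O\Big(\frac{L\Delta}{\epsilon^2}\Big)\ \text{gradients}\qquad\text{and}\qquad O\Big(\sqrt{\ell(\ell+\rho)}\,\frac\Delta{\epsilon^2}\Big)\ \text{products},$$
*with absolute constants. In case (a) the number of products is*
$$O\Big(\kappa\sqrt{L(L+\epsilon/\delta)}\ \frac{\Delta}{\epsilon^2}\Big).$$

*Proof.* Take $\xi_k=L\|x^k-x^{J\lfloor k/J\rfloor}\|$. Cauchy–Schwarz on each run of $J$ iterations gives, for every $K'$,
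$$\sum_{k<K'}L^2\|x^k-x^{J\lfloor k/J\rfloor}\|^2\le L^2J^2\sum_{k<K'}\|d^k\|^2\le\frac1{256}\sum_{k<K'}D_k.\tag{2.9}$$
We use only the weaker consequence
$$\sum_{k<K'}\xi_k^2\le\frac1{64}\sum_{k<K'}D_k.\tag{2.10}$$

In case (a), summing Lemma 2.4 gives $\sum_{k<K}\big(\frac5{64}D_k+\frac1{200}\|e^k\|^2\big)\le2\ell\Delta$.

In the other cases $\mathcal L_0-\mathcal L_K\le2\Delta$, because $H\ge h-G^2/(2\rho)$ in (b) and $H\ge\inf h$ in (c). Summing Lemma 2.3 then gives $\frac7{32}\sum_{k<K}D_k\le2\ell\Delta$. It also gives $\mathcal M_k\le F(x^0)$ for every $k$.

In all cases, therefore,
$$\frac1K\sum_{k<K}R_k^2\le\frac{400\,\ell\Delta}K\le\frac{\epsilon^2}4.\tag{2.11}$$
Choose $k<K$ with $R_k\le\epsilon/2$. The middle term of (2.7) is at most $\epsilon$. Since $\ell\ge16\epsilon/\delta$, (2.8) gives $\|Ax^{k+1}-u^k\|\le\delta/32+\delta/2$. Both quantities can be tested without further gradients.

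Each iteration uses $O(T)$ products, and one gradient serves $J$ iterations. In case (a), $\ell\le32\kappa L\le\rho$, which gives the last bound. ∎

For $\delta=\epsilon$ and fixed data, the product counts in cases (b) and (c) are $O(\epsilon^{-5/2})$ and $O(\epsilon^{-3})$. The standard bound $\rho\Delta/\epsilon^2$ for unaccelerated descent on $f+H\circ A$ gives $\epsilon^{-3}$ and $\epsilon^{-4}$.

**Corollary 2.7.** *In case (a), MPDG finds a nearly $\epsilon$-stationary point with $O(\kappa^{3/2}L\Delta/\epsilon^2)$ products and $O(L\Delta/\epsilon^2)$ gradients.*

*Proof.* Use the tolerances $\epsilon/2$ and $\epsilon/(2\kappa L)$. For the resulting triple, put $\hat x=x+A^+(u-Ax)$. Then $A\hat x=u$ and $\|\hat x-x\|\le\epsilon/(2L)$. The vector $\nabla f(\hat x)+A^Tz$ belongs to $\partial F(\hat x)$ and has norm at most $\epsilon$. ∎

### 2.5 Global convergence for semialgebraic problems

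**Theorem 2.8.** *In case (a), let $J=1$, let $F$ be semialgebraic, and suppose that $\{x^k\}$ is bounded. Then $\{(x^k,y^k)\}$ has finite length. Its limit satisfies*
$$\nabla f(\bar x)+A^T\bar y=0,\qquad A\bar x\in P(A\bar x+\bar y/\rho),\tag{2.12}$$
*and hence $0\in\partial F(\bar x)$.*

*Proof.* Here $\xi_k=0$, and implied constants may depend on the problem. By Lemma 2.4, $\mathscr L_k$ decreases to a limit $\bar{\mathscr L}$, with $\mathscr L_k-\mathscr L_{k+1}\ge R_k^2/(200\ell)$. Thus $R_k\to0$, and $\{y^k\}$ is bounded because $e^k\to0$.

Put $\hat x^k=x^{k+1}+A^+(u^k-Ax^{k+1})$. By (2.6) and Lemma 2.5, the quantities $\|\hat x^k-x^k\|$, $\|z^k-y^k\|$ and $\operatorname{dist}(0,\partial F(\hat x^k))$ are $O(R_k)$. Taking $u=u^k$ in (2.5) gives
$$\mathscr L_k\le F(\hat x^k)+O(R_k^2).\tag{2.13}$$
Also $F(\hat x^k)=\mathcal L(\hat x^k,z^k)$, which tends to $\bar{\mathscr L}$ by continuity of $\mathcal L$. Since $P$ has closed graph, every cluster point satisfies (2.12), so $F(\bar x)=\mathcal L(\bar x,\bar y)=\bar{\mathscr L}$.

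Apply the Łojasiewicz inequality, made uniform on the compact cluster set as in [17, Lemma 6]. It gives $(F(\hat x^k)-\bar{\mathscr L})_+^\vartheta=O(R_k)$ for some $\vartheta\in[\frac12,1)$ and all large $k$. By (2.13), $\Gamma_k:=\mathscr L_k-\bar{\mathscr L}$ satisfies $\Gamma_k^\vartheta=O(R_k)$.

If some $\Gamma_k$ vanishes, all later $R_k$ vanish. Otherwise concavity gives, for large $k$ and some $c'>0$,
$$\Gamma_k^{1-\vartheta}-\Gamma_{k+1}^{1-\vartheta}\ge\frac{(1-\vartheta)R_k^2}{200\ell\,\Gamma_k^\vartheta}\ge c'R_k.$$
Hence $\sum_kR_k<\infty$, which gives finite length. ∎

## 3 SMPDG for nonconvex finite-sum optimization

### 3.1 The SMPDG algorithm

**Assumption 2.** Assumption 1 holds for $f=\frac1N\sum_if_i$, and
$$\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2\quad\text{for all }x,x'.$$

We apply the SARAH/SPIDER estimator [18, 19] to the subsequence $\tilde x^s:=x^{sJ}$. Let $b=\lceil\sqrt N\rceil$.

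> **Algorithm 2: SMPDG.** Run Algorithm 1 with $g^k=\tilde g^{\lfloor k/J\rfloor}$. If $b$ divides $s$, set $\tilde g^s=\nabla f(\tilde x^s)$. Otherwise draw a multiset $I_s$ of $b$ independent uniform indices and set
> $$\tilde g^s=\tilde g^{s-1}+\frac1b\sum_{i\in I_s}\big(\nabla f_i(\tilde x^s)-\nabla f_i(\tilde x^{s-1})\big).$$
> Return $(x,u,z)=(x^{k+1},u^k,z^k)$ for a uniformly random $k\in\{0,\dots,K-1\}$.

### 3.2 Complexity analysis

**Theorem 3.1.** *Under Assumption 2, with $K$ as in Theorem 2.6, the output satisfies $z\in\partial h(u)$ and*
$$\mathbb E\|\nabla f(x)+A^Tz\|^2\le\epsilon^2,\qquad\mathbb E\|Ax-u\|^2\le\delta^2.$$
*The method uses $O(N+\sqrt NL\Delta/\epsilon^2)$ component gradients and the number of products in Theorem 2.6.*

*Proof.* Fix deterministic rules for the choices in Lemma 2.1. Every random variable then takes finitely many values.

Let $\zeta^s=\tilde g^s-\nabla f(\tilde x^s)$, which vanishes when $b$ divides $s$. Otherwise $\zeta^s-\zeta^{s-1}$ has conditional mean zero and conditional second moment at most $\frac{L^2}b\|\tilde x^s-\tilde x^{s-1}\|^2$. Each increment affects fewer than $b$ indices, so
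$$\sum_{s\le S}\mathbb E\|\zeta^s\|^2\le L^2\sum_{s=1}^S\mathbb E\|\tilde x^s-\tilde x^{s-1}\|^2\le L^2J\sum_{k<SJ}\mathbb E\|d^k\|^2.$$
Take $\xi_k=\|\zeta^s\|+L\|x^k-\tilde x^s\|$ with $s=\lfloor k/J\rfloor$. Together with (2.9), the last display gives
$$\sum_{k<K'}\mathbb E\xi_k^2\le4L^2J^2\sum_{k<K'}\mathbb E\|d^k\|^2\le\frac1{64}\sum_{k<K'}\mathbb ED_k.$$
This is (2.10) in expectation.

Lemmas 2.3–2.5 hold on every sample path. Summing them as before proves (2.11) in expectation, and $\mathbb E\mathcal M_k\le F(x^0)$ in case (c). The two residual bounds follow from (2.7), (2.8) and Minkowski's inequality.

There are $S=\lceil K/J\rceil=O(L\Delta/\epsilon^2)$ estimator updates. They cost at most $N\lceil S/b\rceil+2bS$ component gradients. ∎

## 4 Lower complexity bounds

An algorithm now receives all parameters and complete descriptions of $f$ and $h$, with $x^0=0$. It may use randomness and unlimited computation. It accesses $A$ only through products of $A$ or $A^T$ with vectors of its choice. The dimension is unrestricted, and auxiliary notation is local to this section.

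**Theorem 4.1.** *There is an absolute constant $c>0$ with the following properties. Let $\kappa\ge2$, $\epsilon^2\le cL\Delta$, $0\le\delta\le\epsilon/L$, and $\delta':=\delta+\epsilon/(\kappa L)$. Consider instances in which $f$ is $L$-smooth, $A$ is surjective with singular values in $[1/\kappa,1]$, $F(0)-\inf F\le\Delta$, and $\|\nabla f(0)\|^2\le2L\Delta$.*

1. *Suppose that an algorithm makes at most $c\,\kappa\sqrt{L\epsilon/\delta'}\,\Delta/\epsilon^2$ products. On some such instance, with probability at least $0.9$, its output is farther than $c\sqrt{\Delta/(\kappa L)}$ from every $(\epsilon,\delta)$-critical point. In this instance $f$ is a strongly convex quadratic, and each scalar component of $h$ is an interval indicator or a translated MCP.*
2. *If also $\delta\le c\sqrt{\Delta/L}/\kappa$, and $h$ may have general blocks of two variables, the same failure occurs with $c\,\kappa^2L\Delta/\epsilon^2$ products and distance $c\sqrt{\Delta/L}/\kappa$.*

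**Corollary 4.2.** *Consider the instances of Theorem 4.1 with separable $h$, where $\kappa\ge2$ and $\epsilon^2\le cL\Delta$. For $\epsilon/(\kappa L)\le\delta\le\epsilon/L$, the optimal number of products for finding an $(\epsilon,\delta)$-critical point is*
$$\Theta\Big(\kappa\sqrt{\frac{L\epsilon}{\delta}}\,\frac{\Delta}{\epsilon^2}\Big).$$
*If $\kappa\epsilon^2\le c^2L\Delta$, the optimal number for near $\epsilon$-stationarity is $\Theta(\kappa^{3/2}L\Delta/\epsilon^2)$.*

*Proof.* The first claim combines Theorems 2.6 and 4.1(1). For the second, use Corollary 2.7 and take $\delta=0$ in Theorem 4.1(1). This applies because $\partial F(x)=\nabla f(x)+A^T\partial h(Ax)$ for surjective $A$ [15, Exercise 10.7]. ∎

The construction uses a nonconvex chain, as in Carmon et al. [20], lengthened by linear paths, as in [4, 6]. The usual random rotation would destroy separability. We instead plant the chain among identical decoy coordinates and mask it with a small Gaussian matrix. This step is inspired by the spiked-matrix bounds of Simchowitz et al. [21].

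### 4.1 The hard instances

**The chain.** Fix an even $n\ge2$ and an integer $m\ge1$, and let $Q=n(m+1)$. Divide $\pi\in\mathbb R^Q$ into $n$ consecutive stages of $m+1$ coordinates. Write $a_i$ and $b_i$ for the first and last coordinates of stage $i$. Put $\omega_j=1$ at these coordinates and $\omega_j=m^{-1/2}$ elsewhere.

The matrix $B_0$ has two kinds of rows:

- a *link* $m^{-1/2}(\pi_{j+1}/\omega_{j+1}-\pi_j/\omega_j)$ whenever $j$ and $j+1$ lie in the same stage;
- rows $(i,1),(i,2),(i,3)$, equal to $b_i$, $a_{i+1}$ and $b_i+a_{i+1}$. For $i=n$ only the first is present.

Give the link *level* $j$, and give the rows $(i,\cdot)$ level $i(m+1)$. A row of level $j$ involves only $\pi_j$ and $\pi_{j+1}$. Absolute row sums are at most $2$ and column sums at most $3$, so $\|B_0\|\le\sqrt6$.

For $R>0$, let
$$\varphi(t)=-\tfrac12(R-|t-R|)_+^2.$$
Up to a constant, this is an MCP centered at $R$. It equals $-\frac12t_+^2$ for $t\le R$. Everywhere $\varphi(t)\ge-t^2/2$ and $\partial\varphi(t)\subset[-|t|,|t|]$.

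Let $h_0(u)$ be the indicator of the constraints
$$u_{\rm link}=0,\qquad u_{i,1}\in[0,5],\qquad u_{i,2}\ge0,$$
plus one of the sums
$$\sum_{i<n}\varphi(u_{i,3})\quad\text{(type I)},\qquad\sum_{i<n}\varphi(u_{i,1}+u_{i,2})\quad\text{(type II)}.$$

**The decoys.** Make $W$ copies of each row and column, and let $\bar h$ be the sum of the $W$ corresponding copies of $h_0$. Then
$$\bar h(0)=0,\qquad\bar h(u)\ge-\|u\|^2,\qquad\langle y,u\rangle\ge-2\|u\|^2\quad\text{for }y\in\partial\bar h(u).\tag{4.1}$$

Select one copy $\sigma_j$ of each column $j$, with $\sigma_1=1$. For each level $j$, select one copy $\sigma'_j$, shared by all rows of that level. Let $M$ equal $B_0$ on the selected rows and columns, and zero elsewhere. For $p\in\mathbb R^{QW}$, the symbol $\pi$ denotes its selected coordinates. Subscripts $(i,1),(i,2),(i,3)$ now refer to selected rows.

**The scaling.** Let $B=M+E$, where $\|E\|\le\mu^2$. For $\lambda>0$, write $x=(3\lambda p,s)$ and set
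$$A=\Big[\frac B3,\ \frac I\kappa\Big],\qquad f(x)=12\epsilon\lambda\Big(\frac\mu2\|p\|^2-\pi_1\Big)+\frac L2\|s\|^2,\qquad h(v)=12\epsilon\lambda\,\bar h(v/\lambda).$$
Neither $f$ nor $h$ depends on $E$ or on the selection, since $\sigma_1=1$. Finally, put
$$\varrho=\frac{\kappa^2L\lambda}{12\epsilon},\qquad\bar\delta=\frac{\delta'}\lambda,\qquad C_0=36000.$$

### 4.2 Auxiliary lemmas

**Lemma 4.3.** *Suppose that $\varrho\ge C_0m^2$. Suppose also that $\bar\delta\le\frac12$ for type I, or $\bar\delta\le\sqrt n$ for type II. There are $R,\mu,R'>0$, independent of $W$, $E$ and the selection, such that:*

1. *$f$ is $L$-smooth, $A$ is surjective with singular values in $[1/\kappa,1]$, $\|\nabla f(0)\|=4\epsilon$, and $F(0)-\inf F\le24000\,\epsilon\lambda n$;*
2. *every $(\epsilon,\delta)$-critical point satisfies $\|p\|\le R'$ and $\sum_{i>n/2}b_i^2\ge4n$.*

*Proof.* Take $\mu\le1/(6\varrho)$, and small enough that $f$ is $L$-smooth. Then $\|B\|\le2.5$, so $\kappa^{-2}I\preceq AA^T\preceq I$. The value of $\|\nabla f(0)\|$ is immediate.

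*Step 1: a bound along each stage.* Let $u\in\operatorname{dom}\bar h$ and $e=Mp-u$. Let $e^{(i)}$ collect the entries of $e$ on the selected links of stage $i$ and on row $(i,1)$. Summing along the links gives, for $j$ in stage $i$,
$$|\pi_j/\omega_j|\le5+2m\|e^{(i)}\|.$$
The squares of the weights in one stage sum to at most $3$. Thus $\|\pi\|\le\sqrt3(5\sqrt n+2m\|e\|)$. Since $\|u\|\le\sqrt6\|\pi\|+\|e\|$,
$$\|\pi\|+\|u\|\le30(\sqrt n+m\|e\|).\tag{4.2}$$

*Step 2: the initial gap.* For $x\in\operatorname{dom}F$, put $u=Ax/\lambda$. We have $\|e\|^2\le2\|Bp-u\|^2+2\mu^4\|p\|^2$. By (4.1) and (4.2),
$$\begin{aligned}\frac{F(x)}{12\epsilon\lambda}&=\frac\mu2\|p\|^2-\pi_1+\frac\varrho2\|Bp-u\|^2+\bar h(u)\\&\ge\frac\varrho4\|e\|^2-1-1800(n+m^2\|e\|^2)\ge-2000n.\end{aligned}$$
Since $F(0)=0$, item 1 follows.

*Step 3: critical points are bounded.* Write a triple satisfying (1.2) as $(x,\lambda u,12\epsilon y)$. Let $\mathbf e$ be the unit vector of the coordinate $\pi_1$. Eliminating $s$ gives
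$$y\in\partial\bar h(u),\qquad\|\mu p-\mathbf e+B^Ty\|\le\tfrac14,\qquad\|Bp-u-y/\varrho\|\le\bar\delta.\tag{4.3}$$
Put $Y=\|y\|/\varrho$ and $\xi=Mp-u-y/\varrho$. From (4.3),
$$\mu\|p\|\le2+3\|y\|,\qquad\|\xi\|\le\bar\delta+\mu(2+3\|y\|)\le\bar\delta+1+Y/2.\tag{4.4}$$

Test the second relation of (4.3) against the selected part of $p$. This gives $\langle y,Mp\rangle\le(2+Y)\|\pi\|$. Substituting $Mp=u+y/\varrho+\xi$ and using (4.1), we obtain
$$\varrho Y(Y/2-\bar\delta-1)\le2\|u\|^2+(2+Y)\|\pi\|.$$
Now apply (4.2) with $\|e\|\le\bar\delta+1+2Y$. The right side is bounded by a quadratic in $Y$ whose leading coefficient is at most $9000m^2\le\varrho/4$. Hence $\|y\|$, $\|u\|$ and $\|\pi\|$ are at most a number $R_0$ that depends only on $n,m,\varrho,\bar\delta$.

Choose $R=2R_0+1$, so that every argument of $\varphi$ is below $R$. Decrease $\mu$ until $2\mu R_0\le\frac14$ and $\mu(2+3R_0)\le\frac12$. Then (4.3) and (4.4) give
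$$\|M^Ty-\mathbf e\|\le\tfrac12,\qquad\|\xi\|\le\bar\delta+\tfrac12,\qquad\|p\|\le R':=(2+3R_0)/\mu.\tag{4.5}$$
The first bound uses the fact that $M^Ty-\mathbf e$ vanishes outside the selected coordinates.

*Step 4: criticality propagates along the chain.* Set $\tau_1=1$, $\tau_{i+1}=-(y_{i,2}+y_{i,3})$ for $i<n$, and $y_{n,3}=0$. All $y_{i,2}$ and $y_{i,3}$ are nonpositive.

The vector equal to $\omega$ on stage $i$ and zero elsewhere is annihilated by every link. Its norm is at most $\sqrt3$. Testing (4.5) against it gives
$$y_{i,1}+y_{i,3}\ge\tau_i-\sqrt3/2.$$
Thus $\tau_i\ge1$ implies $y_{i,1}>0$. Since $\varphi'\le0$ below $R$, this forces $u_{i,1}=5$ in both types. Consequently
$$b_i=u_{i,1}+y_{i,1}/\varrho+\xi_{i,1}\ge5-|\xi_{i,1}|.\tag{4.6}$$

We claim that $\tau_i\ge1$ also implies $\tau_{i+1}\ge1$ for $i<n$.

- For type II, $y_{i,2}\le\varphi'(u_{i,1}+u_{i,2})\le-5$.
- For type I, the claim is clear if $y_{i,2}\le-1$. Otherwise, since $\|\xi\|\le1$,
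$$a_{i+1}=u_{i,2}+y_{i,2}/\varrho+\xi_{i,2}\ge-2,\qquad u_{i,3}=b_i+a_{i+1}-y_{i,3}/\varrho-\xi_{i,3}\ge1.$$
Hence $y_{i,3}=-u_{i,3}\le-1$.

By induction, (4.6) holds for all $i$. Therefore
$$\Big(\sum_{i>n/2}b_i^2\Big)^{1/2}\ge5\sqrt{n/2}-\sqrt n-\tfrac12\ge2\sqrt n.\qquad∎$$

Now choose all selections except $\sigma_1$ independently and uniformly. Independently, let $E$ have i.i.d. $\mathcal N(0,\eta^2)$ entries, where $\eta=\mu^2/(6\sqrt{QW})$. The matrix has $QW$ columns and at most $2QW$ rows. The standard norm bound for Gaussian matrices therefore gives $\|E\|\le\mu^2$ with probability tending to $1$ as $W\to\infty$.

**Lemma 4.4.** *Fix $R''$ and an algorithm making at most $Q/2$ products. The probability that its output satisfies*
$$\|p\|\le R''\qquad\text{and}\qquad\sum_{i>n/2}b_i^2\ge1\tag{4.7}$$
*tends to zero as $W\to\infty$.*

*Proof.* *Step 1: reduction to independent noise.* A product with $A$ or $A^T$ reduces to one with $B$ or $B^T$. By linearity, we may assume that there are exactly $Q/2$ queries, each a unit vector orthogonal to the earlier queries on the same side.

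Consider a query $v$ to $B$, and let $\Pi$ project onto the orthogonal complement of the earlier queries to $B^T$. Earlier answers already determine $(I-\Pi)Bv$.

Condition on $M$, the random seed and the history. The compression of $E$ to the orthogonal complements of the earlier queries still has independent $\mathcal N(0,\eta^2)$ entries. This follows by induction from rotation invariance, since each query reveals just one row or column of that compression. Hence $\Pi Bv$ has the law of $\Pi(Mv+\eta g)$, where $g$ is a fresh standard Gaussian vector. Queries to $B^T$ are symmetric.

We can thus simulate the algorithm with an oracle that returns $Mv+\eta g$ or $M^Tv+\eta g$, using independent noises. The joint law of the selection and the output is unchanged. Let $\mathbb P$ be the law of this experiment.

*Step 2: a truncated experiment.* Let $M_t$ keep only the rows of $M$ of level at most $t$. Let $\mathbb Q$ be the law obtained when the $t$-th answer uses $M_t$ instead of $M$.

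Under $\mathbb Q$, the $t$-th query $v_t$ is independent of all $\sigma_j,\sigma_j'$ with $j>t$. The matrix $M-M_t$ involves only these selections. Let $\chi_t$ be $\|(M-M_t)v_t\|/\eta$, or its transposed counterpart. A uniformly selected coordinate carries on average a fraction $1/W$ of the squared norm of its $W$ copies. Hence
$$\mathbb E_{\mathbb Q}\chi_t^2\le\frac6{\eta^2W}=:C,$$
and $C$ does not depend on $W$.

Likewise, under $\mathbb Q$ the output is independent of $\sigma_j$ for $j>Q/2+1$. These include the positions of all $b_i$ with $i>n/2$. By Markov's inequality, (4.7) has $\mathbb Q$-probability at most $(R'')^2/W$.

*Step 3: change of measure.* Let $\Lambda_t=d\mathbb P/d\mathbb Q$ on the $\sigma$-field generated by the seed, the selection and the first $t$ answers. For every event $\mathcal E$ in this $\sigma$-field and every $Z>0$,
$$\mathbb P(\mathcal E)\le Z\,\mathbb Q(\mathcal E)+\mathbb P(\Lambda_t>Z).\tag{4.8}$$
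We show by induction that $\sup_W\mathbb P(\Lambda_t>Z)\to0$ as $Z\to\infty$. This is clear for $\Lambda_0=1$. If it holds for $t-1$, then (4.8) gives
$$\mathbb P(\chi_t>Z)\le C/Z+\mathbb P(\Lambda_{t-1}>Z).$$
So $\chi_t$ is bounded in $\mathbb P$-probability, uniformly in $W$. Under $\mathbb P$,
$$\log\Lambda_t=\log\Lambda_{t-1}+\chi_t\gamma_t+\chi_t^2/2,$$
where $\gamma_t$ is standard normal. This completes the induction.

Finally, apply (4.8) to (4.7) with $t=Q/2$. Let $W\to\infty$ and then $Z\to\infty$. ∎

### 4.3 Proof of Theorem 4.1

For item 1, use type I with
$$\lambda=12C_0\delta',\qquad m=\big\lfloor\kappa\sqrt{L\delta'/\epsilon}\,\big\rfloor\ge1.$$
For item 2, use type II with $\lambda=12C_0\epsilon/(\kappa^2L)$ and $m=1$. In both cases $\varrho\ge C_0m^2$.

Let $n$ be the largest even integer not exceeding $\Delta/(24000\epsilon\lambda)$. Since $\lambda\le24C_0\epsilon/L$, a small $c$ ensures $n\ge2$ and $16\epsilon^2\le2L\Delta$. Up to absolute constants,
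$$\begin{array}{lll}\text{type I:}&Q\asymp\kappa\sqrt{L\epsilon/\delta'}\,\Delta/\epsilon^2,&\lambda\sqrt n\asymp\sqrt{\Delta\delta'/\epsilon}\ge\sqrt{\Delta/(\kappa L)},\\[3pt] \text{type II:}&Q\asymp\kappa^2L\Delta/\epsilon^2,&\lambda\sqrt n\asymp\sqrt{\Delta/L}/\kappa.\end{array}$$
For type I, $\bar\delta\le\frac12$. For type II, $\delta'\le(c+\sqrt c)\sqrt{\Delta/L}/\kappa$, so $\bar\delta\le\sqrt n$ when $c$ is small. Lemma 4.3 therefore applies, and the instance is admissible whenever $\|E\|\le\mu^2$.

On that event, an output within $3\lambda\sqrt n$ of an $(\epsilon,\delta)$-critical point satisfies (4.7) with $R''=R'+\sqrt n$. For small $c$, the budget is at most $Q/2$. By Lemma 4.4, with probability tending to $1$, the instance is admissible and the output is not that close to any such point. Averaging over the selection and $E$, for large $W$, gives one admissible instance on which the algorithm fails with probability at least $0.9$. ∎

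## 5 Conclusion

Separable nonconvex regularizers can be handled by convex conjugate steps once the convex envelope is replaced by the majorant (2.3). For surjective operators this determines the product complexity in high dimension. The factor is $\kappa$ for KKT residuals $(\epsilon,\epsilon/L)$ and $\kappa^{3/2}$ for near-stationarity. General blocks of two variables already require $\kappa^2$.

We have not proved lower bounds for cases (b) and (c), quantified the dimension needed in Theorem 4.1, or optimized the constants. It also remains open whether spectral penalties, such as the rank, admit majorants like those of Lemma 2.1.

## A Appendix

### A.1 Examples of majorants

Write $\operatorname{clip}(t;a,b)$ for the projection of $t$ onto $[a,b]$.

**Example A.1 (folded concave penalties).** Let the scalar function $h$ be finite, even and lsc, and concave and nondecreasing on $[0,\infty)$. This includes $\ell_0$, $\ell_p$, SCAD, MCP and capped $\ell_1$.

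Let $\tau=\max\{t\ge0:0\in P(t)\}$. Then $S(t)=\{\rho t\}$ for $|t|<\tau$. For $t>\tau$, the elements of $S(t)$ are derivatives of $h$ at positive proximal points. They are nonincreasing in $t$ and lie in $[0,\rho\tau]$.

Choose $\bar s=\rho\bar t$ when $|\bar t|\le\tau$. Formula (2.3) becomes
$$\Psi'(t)=\begin{cases}\operatorname{clip}(\rho t;-\rho\tau,\rho\tau),&|\bar t|\le\tau,\\ \operatorname{clip}(\rho t;-\rho\tau,\bar s),&\bar t>\tau,\\ \operatorname{clip}(\rho t;\bar s,\rho\tau),&\bar t<-\tau.\end{cases}$$
Building the majorant thus takes one thresholding per coordinate, and each inner step takes one clipping.

**Example A.2 ($\ell_0$ penalty).** For $h(t)=\lambda\mathbf 1_{\{t\ne0\}}$, the formula applies with $\tau=\sqrt{2\lambda/\rho}$, and $\bar s=0$ whenever $|\bar t|>\tau$.
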